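# Maintaining the Clusters of a Dynamic Similarity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a set $X\subset\mathbb R^d$ that grows to $n$ points, a sparse approximation of the Gaussian similarity graph can be maintained in amortised time $n^{1/4+o(1)}$. We ask for the cost of maintaining the *cluster label of every point*, and show that its exponent is exactly $1/3$. We give an algorithm with amortised update time $\widetilde O(n^{1/3})$ whose labels are correct whenever the graph has large clusters and an inverse polylogarithmic eigengap. We also prove that $n^{1/3-\delta}$ label changes per insertion are unavoidable in this regime, for every $\delta>0$. Both results rest on a tight bound for how much vertex insertions can change short random walks.

## 1 Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$ that arrive one at a time and a kernel $K$, the similarity graph $F_t$ joins every two of the first $t$ points by an edge of weight $K(x_i,x_j)$. Laenen, Macgregor and Sun (2025), whom we refer to as LMS, maintain a sparse approximation of $F_t$ in amortised time $n^{1/4+o(1)}$ for the Gaussian kernel. Their data structure keeps an explicit density estimate for every point, which is affordable because each estimate changes only $\widetilde O(1)$ times. The clusters, however, are found by running a static algorithm on the maintained graph.

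In this paper we first study how often a point can change its cluster. The answer is polynomially larger than for its density. We show that $n$ insertions move the short random walks from any $m$ points by $\widetilde O((nm)^{2/3})$ in total, for every kernel. This is tight for the Gaussian kernel, even if the graph keeps two large, well-separated clusters throughout. One point can change its cluster almost $n^{2/3}$ times, and a quarter of the data can do so almost $n^{1/3}$ times; see Theorem 3.1.

Our second result is a matching algorithm. It stores a label for every point and has expected amortised update time $\widetilde O(n^{1/3})$; see Theorem 4.1. The number of clusters is unknown to the algorithm and may change. Nothing is assumed about the graph between the times at which it is well clustered.

**Related Work.** The graph of LMS builds on the density estimator of Charikar et al. (2020) and the sparsifiers of Sun and Zanetti (2019) and Macgregor and Sun (2023). Clustering it after every insertion costs $\widetilde O(n)$ per update. For edge insertions, Laenen and Sun (2024) answer clustering queries in amortised time $n/\mathrm{polylog}\,n$. Their guarantees concern conductance and volume, so they do not constrain the labels of low-degree points. We count points, as do the NMI and ARI scores used by LMS.

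Maintaining stored random walks goes back to Bahmani et al. (2010), who assume a random arrival order. In unweighted undirected graphs an edge update affects $\widetilde O(1)$ walks, and a vertex carries a number of walks proportional to its degree (Jayaram et al., 2024; Peng et al., 2026). Since a new point can have degree $\Theta(n)$, this gives only a linear bound per insertion.

Lofgren (2014) and Jayaram et al. (2024) prove polynomial lower bounds for PageRank in *directed* graphs. We borrow their outline of a tree grown in depth-first order, with sources at the root and, in the latter work, leaves that alternate between two sinks. Our construction differs because it must be undirected, geometric and well clustered.

## 2 Preliminaries

Section 2.1 states the hashing result we need, Section 2.2 defines the clusters, and Section 2.3 lists our conventions.

### 2.1 Locality Sensitive Hashing

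Concatenating the hash functions of Andoni and Indyk (2008) gives the following; see also Lemmas 2.1 and 2.5 of LMS.

**Lemma 2.1.** *For every $r>0$ and $\xi\in[1/n,1]$ there is a random hash function, drawn and evaluated in time $n^{o(1)}$, with two properties. Points at distance at most $r$ collide with probability at least $\xi n^{-o(1)}$. For every $c\in[1,3]$, points at distance at least $cr$ collide with probability at most $\xi^{c^2}n^{o(1)}$.*

### 2.2 Similarity Graphs and Their Clusters

Let $X_t=\{x_1,\dots,x_t\}$. Unless stated otherwise, $K(x,y)=e^{-\|x-y\|_2^2}$. The graph $F_t$ includes the loops $K(x,x)=1$, so the degree $\deg_t(x)=\sum_{y\in X_t}K(x,y)\in[1,n]$ is the kernel density at $x$. The random walk matrix is $P_t(x,y)=K(x,y)/\deg_t(x)$. We drop $t$ when it is clear.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-P$. They lie in $[0,1]$ because the Gaussian kernel is positive semidefinite. We write $\mathrm{vol}(S)$ for the total degree of $S$, $w(S,S')$ for the weight between two sets, and $\Phi(S)=w(S,X_t\setminus S)/\mathrm{vol}(S)$.

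Spectral clustering uses the eigenvectors of $\lambda_1,\dots,\lambda_k$. Let $\Pi$ be the projection onto their span, orthogonal for the degree-weighted inner product. For a partition $S_1,\dots,S_k$ we set
$$h_i=\Pi\mathbf 1_{S_i},\qquad \pi_i(x)=\mathbf 1_{S_i}(x)\deg(x)/\mathrm{vol}(S_i).$$
The $h_i$ are the projected indicators of Peng, Sun and Zanetti (2017). They sum to $1$, and $h_i(x)$ measures the membership of $x$ in the $i$th cluster.

Fix $\beta,\gamma\in[1/\mathrm{polylog}\,n,\,1/2]$ and a sufficiently small absolute constant $c_0$, and let
$$\ell=\lceil 10\gamma^{-1}\ln n\rceil,\qquad \varepsilon=c_0(\beta\gamma/\ln n)^2 .$$

**Definition 2.2.** Fix a partition $S_1,\dots,S_k$ that minimises $\max_i\Phi(S_i)$. The *clusters* are the sets $C_i=\{x:h_i(x)\ge 3/4\}$. We call $F_t$ *$(\beta,\gamma)$-clustered* if, for some $k$,
$$\lambda_{k+1}\ge\gamma,\qquad \max_i\Phi(S_i)\le\varepsilon,\qquad \min_i|C_i|\ge\beta t .$$

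For $k=2$ the clusters are obtained by thresholding the second eigenvector. Points near a tie belong to no cluster, so our lower bound cannot come from tie-breaking. An inverse polylogarithmic $\lambda_{k+1}$ is also the regime of LMS, whose analysis uses $\Theta(\log n/\lambda_{k+1})$ sampled neighbours per point.

We write $\|\cdot\|$ for the $\ell_1$ norm. The next lemma, proved in Appendix A, relates memberships to random walks at every vertex.

**Lemma 2.3.** *Consider a weighted graph on at most $n$ vertices with degrees in $[1/2,2n]$. Suppose that all but the $k$ largest eigenvalues of $P$ have absolute value at most $1-\gamma/2$. Let $S_1,\dots,S_k$ be a partition with $\eta:=2\ell\max_i\Phi(S_i)+n^{-3}\le1/5$. Then every vertex $x$ satisfies*
$$\Big\|P^\ell(x,\cdot)-\sum_ih_i(x)\pi_i\Big\|\le7\eta .$$
*Hence $\sum_i|P^\ell(x,S_i)-h_i(x)|\le7\eta$. Moreover, $\|\pi_iP^j-\pi_i\|\le\eta$ for all $j\le\ell$.*

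In a clustered graph $\eta=O(\ell\varepsilon)=o(1)$. In particular the clusters are disjoint, and $k\le1/\beta$.

### 2.3 Convention & Assumption

The number $n$ is known and large, and the sequence is fixed in advance. Different points may have the same coordinates. Running times count operations on real numbers and assume $d=\mathrm{polylog}\,n$; in general they are multiplied by $d$. We use $\widetilde O$ to hide $\mathrm{polylog}\,n$ factors.

High probability means $1-n^{-C}$ for any chosen constant $C$. We stop the algorithm after a large polynomial number of steps, so failure events do not affect its expected time.

We often use the following observation.

> $(\star)$ Add new vertices to a graph, together with edges incident to them. A trajectory that avoids the new vertices does not become more likely. So the law of a walk changes in $\ell_1$ by at most twice the probability that the new walk meets a new vertex. This holds both for a fixed start and for a uniformly random one.

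## 3 Cluster Changes under Insertions

In this section we determine how much the walks and the clusters can change.

**Theorem 3.1 (Main Result 1).**

1. *Upper bound. Let $K$ be any symmetric function with values in $[0,1]$ and $K(x,x)=1$. Let $Y$ be any $m$ of the $n$ points. For every $\ell\ge1$,*
$$\sum_{t=2}^n\ \sum_{x\in Y\cap X_{t-1}}\mathbb P\big[\text{the }\ell\text{-step walk in }F_t\text{ from }x\text{ visits }x_t\big]\le 9\ell\,(nm)^{2/3}.$$

2. *Lower bound. Fix $\delta\in(0,1/100]$ and let $1\le m\le n/4$. There are $\gamma=(\log n)^{-O(1/\delta)}$ and a sequence of $n$ points in dimension $O(\delta^{-2}\log n)$ containing disjoint sets $A_1,A_2,Y$, with $|A_1|,|A_2|\ge n/4$ and $|Y|=m$, such that the following hold for the Gaussian kernel.*
   - *The sets $A_1,A_2$ arrive first. From then on $F_t$ is always $(1/4,\gamma)$-clustered with $k=2$, $A_1\subseteq C_1$ and $A_2\subseteq C_2$.*
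   - *There are times $t_1<\dots<t_J$ with $J\ge(n^2/m)^{1/3}n^{-2\delta}$, such that $Y\subseteq C_1$ at $t_1,t_3,\dots$ and $Y\subseteq C_2$ at $t_2,t_4,\dots$.*

To see what the upper bound says about clusters, fix two points $x,y$ and a time at which the graph is clustered. By Lemma 2.3, $\|P^\ell(x,\cdot)-P^\ell(y,\cdot)\|$ is at most $1/2+o(1)$ if they share a cluster, and at least $1-o(1)$ if they lie in different clusters. By $(\star)$ and the case $m=2$, they pass between these two states $O(\ell n^{2/3})$ times.

The lower bound with $m=1$ matches this up to a factor $\widetilde O(n^{2\delta})$. Since $mJ\ge(nm)^{2/3}n^{-2\delta}$, the exponent is tight for every $m$.

### 3.1 Analysis for the Upper Bound

We regard the points that have not arrived as isolated vertices with a unit loop. Let $K_t$ and $D_t$ be the resulting $n\times n$ weight and degree matrices, and define
$$B_t=(1+1/\ell)D_t-K_t,\qquad g_t=B_t^{-1}\mathbf 1_Y .$$
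Expanding the inverse gives
$$\deg_t(y)\,g_t(y)=\sum_{j\ge0}(1+1/\ell)^{-j-1}\sum_{x\in Y}P_t^j(x,y).$$
Therefore $g_t\ge0$ and
$$\sum_y\deg_t(y)g_t(y)=\ell m. \tag{1}$$
The expansion also shows that the walks from $Y$ step from $y$ to $x_t$ at most $e\,K(y,x_t)g_t(y)$ times in expectation during their first $\ell$ steps. So it suffices to prove
$$\sum_{t}\sum_{y\in X_{t-1}}K(y,x_t)\,g_t(y)\le3\ell(nm)^{2/3}. \tag{2}$$

We use a quantitative form of Rayleigh monotonicity. Let
$$\Psi_t=\mathbf 1_Y^{\top}B_t^{-1}\mathbf 1_Y=\max_g\big(2\cdot\mathbf 1_Y^{\top}g-g^{\top}B_tg\big).$$
Testing the maximum for $\Psi_{t-1}$ with $g_t$ yields
$$\Psi_{t-1}-\Psi_t\ge g_t^{\top}(B_t-B_{t-1})g_t\ge\frac1\ell\sum_{y\in X_{t-1}}K(y,x_t)g_t(y)^2 .$$
Since $\Psi_0=\ell m$ and $\Psi_n\ge0$, we obtain
$$\sum_t\sum_{y\in X_{t-1}}K(y,x_t)g_t(y)^2\le\ell^2m. \tag{3}$$

Set $\theta=\ell m^{1/3}n^{-2/3}$ and $\Delta=(nm)^{1/3}$. Every term of (2) falls into one of three groups.

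- The terms with $g_t(y)\ge\theta$ sum to at most $\ell^2m/\theta$, by (3).
- The terms with $g_t(y)<\theta$ and $\deg_t(y)\le\Delta$ sum to at most $\theta n\Delta$. Indeed, each $y$ gains weight at most $\Delta$ while its degree is at most $\Delta$.
- The terms with $\deg_t(y)>\Delta$ sum to at most $n\ell m/\Delta$, by $K\le1$ and (1).

Each bound equals $\ell(nm)^{2/3}$, which proves (2). ∎

### 3.2 Analysis for the Lower Bound

The construction is based on a switch. Take a path with $b$ edges, and attach heavier exits one after another, moving from the far end towards the start. A walk from the start almost always takes the newest exit, because it meets that exit first.

The exits need weight only slightly more than $b$ times that of the path, and an edge of weight $M^2$ costs about $M$ points. Nesting the switches therefore multiplies the number of changes by $b$ and the number of points by about $b^{3/2}$ per level. This gives the exponent $2/3$.

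**Parameters.** Let $p=\lceil\ln n\rceil$ and $a=\lceil1/\delta\rceil$, and set
$$b=p^{2a},\quad R=p^{a+2},\quad\kappa=R^{-40},\quad\gamma=R^{-44},\quad M_j=\lceil\sqrt m\,n^{\delta}\rceil R^j .$$
Let $q$ be the largest integer with $b^qM_q\le n/R^3$, and let $J=b^q$. Then $JM_q\ge n/R^6$, so
$$J\ge\big(n/(M_0R^6)\big)^{2a/(3a+2)}\ge(n^2/m)^{1/3}n^{-2\delta}.$$

**The skeleton.** For each word $w$ over $\{1,\dots,b\}$ of length $j<q$, take a path $Q_w$ of $b$ edges, each of *mass* $M_j$. For a word of length $q$, let $Q_w$ be a single edge of mass $M_q$. The path $Q_\emptyset$ starts at a node $o$. The path $Q_{wi}$ starts at the node of $Q_w$ at distance $b+1-i$ from the start of $Q_w$.

Add two complete binary trees $T_1,T_2$ of height $\lceil\log_2J\rceil$. In these, an edge between heights $i$ and $i+1$ has mass $2^iM_q$. Their roots are called the *cores*. List the $J$ words of length $q$ in lexicographic order. The corresponding edges $Q_w$ end at distinct leaves, alternately of $T_1$ and $T_2$. The skeleton has maximum degree $3$.

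Orient each $Q_w$ away from its start and each $T_i$ towards its core. Every non-core node chooses an outgoing edge. An interior node of $Q_w$ chooses the next edge of $Q_w$, and every other node has only one choice. A node takes the mass of its chosen edge.

**Sites.** Subdivide every edge into a *wire* of $2p$ steps, whose interior vertices take the mass of the edge. We call the vertices of the subdivided skeleton *sites*, and write $M(u)$ for the mass of site $u$.

The *parent* of a non-core site is the next site along its wire or its chosen edge. This defines two trees rooted at the cores. Every path to a core in these trees, and every oriented path from $o$ to a leaf, has at most $Z=O(p^2b)=o(R^2)$ sites. By construction,
$$\text{the children of a non-core site }u\text{ have total mass at most }M(u). \tag{4}$$
Hence the non-core sites have total mass $O(ZJM_q)=o(n)$.

**Points.** Give the skeleton's nodes $u$ unit vectors $e_u\in\mathbb R^{O(\log n)}$ with $|\langle e_u,e_v\rangle|\le1/12$. Random vectors have this property. The sites on the wire $uv$ are placed at $\sqrt{\ln(1/\kappa)}$ times
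$$pe_u,\ \ pe_u+e_v,\ \dots,\ pe_u+pe_v,\ \dots,\ e_u+pe_v,\ \ pe_v .$$
Each non-core site $u$ receives $M(u)$ points.

The points of $Y$ are obtained from the position of $o$ by adding $\sqrt{\ln M_0}$ times $m$ unit vectors. These vectors lie in $O(\delta^{-2}\log n)$ new coordinates and have pairwise inner products at most $\delta$.

The remaining points are divided evenly between the cores. They form $A_1$ and $A_2$, and their numbers define the masses of the cores. The masses of adjacent sites then differ by a factor of at most $R^6$.

**Order.** Sites are filled one at a time. We fill the cores first, and then the sites of $T_1,T_2$ from the top down. In round $r=1,\dots,J$, we take the oriented path from $o$ to the leaf of the $r$th word and fill its empty sites, starting from the leaf. The set $Y$ arrives at the end of round $1$. Every site is filled after its parent. Let $t_r$ be the end of round $r$.

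Let $U_1$ be the set of present points on the sites of $T_1$, and let $U_2$ be the set of all other present points. Appendix B proves the following two lemmas.

**Lemma 3.2.** *At all times after the cores are filled, $\lambda_3\ge\gamma$ and $w(U_1,U_2)\le n^2/(16J)$. Moreover, a walk from any point avoids both cores for $\ell$ steps with probability at most $1/n$.*

**Lemma 3.3.** *Suppose that round $r$ uses a leaf of $T_i$. At time $t_r$, a walk from any point of $Y$ meets $A_i$ within $\ell$ steps with probability $1-o(1)$.*

*Proof of the lower bound in Theorem 3.1.* Since $\mathrm{vol}(A_i)\ge n^2/16$, we have $\Phi(U_i)\le1/J\le\varepsilon$. So Lemma 2.3 applies to the optimal partition $S_1,S_2$.

The law of a walk from a uniform point of $A_i$ is at most $\deg(\cdot)/\mathrm{vol}(A_i)$ at every step. This walk therefore leaves $U_i$ within $\ell$ steps with probability at most $\ell/J=o(1)$. By symmetry, the same holds from each point of $A_i$.

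Lemma 2.3 gives $h_1(x)\in[-o(1),1+o(1)]$ and
$$P^\ell(x,U_1)=h_1(x)\pi_1(U_1)+(1-h_1(x))\pi_2(U_1)\pm o(1).$$
The left side is $1-o(1)$ on $A_1$ and $o(1)$ on $A_2$. After renaming $S_1,S_2$, this forces $\pi_1(U_1)=1-o(1)$ and $\pi_2(U_1)=o(1)$.

Thus $h_i(x)=P^\ell(x,U_i)\pm o(1)$ for all $x$, and $A_i\subseteq C_i$ at all times. At time $t_r$, Lemma 3.3 shows that a walk from $Y$ reaches $A_i$ and then stays in $U_i$ with probability $1-o(1)$. Hence $Y\subseteq C_i$. ∎

## 4 Dynamic Spectral Clustering

In this section we design an algorithm that maintains an array with one label per point. The array has *at most $E$ errors* if the clusters can be given distinct names so that all but $E$ points of $\bigcup_iC_i$ carry the name of their cluster.

**Theorem 4.1 (Main Result 2).** *The following hold for the Gaussian kernel.*

1. *Algorithm. For all $\beta,\gamma\ge1/\mathrm{polylog}\,n$, labels can be maintained under $n$ insertions in expected amortised time $\widetilde O(n^{1/3})$. With high probability, they have no errors at any time at which $F_t$ is $(\beta,\gamma)$-clustered.*
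2. *Optimality. For every fixed $\delta>0$ there is $\gamma\ge1/\mathrm{polylog}\,n$ with the following property. Suppose that, at each $(1/4,\gamma)$-clustered time, an algorithm has at most $n/10$ errors with probability at least $2/3$. Then on some sequence in $\mathbb R^{O(\log n)}$ it changes $\Omega(n^{4/3-\delta})$ labels in expectation, even if it knows the sequence in advance.*

The second statement needs no complexity assumption. Since $1/3>1/4$, it shows that maintaining the clusters is polynomially harder than maintaining the densities or the graph.

*Proof of the second statement.* We may assume that $\delta$ is small. Apply Theorem 3.1 with $m=\lfloor n/4\rfloor$ and $\delta/2$. With probability at least $1/3$, the error bound holds at both $t_r$ and $t_{r+1}$. In that case the name of the cluster containing one of $A_1,A_2,Y$ has changed. So at least $\lfloor n/4\rfloor-n/5$ labels have changed. We sum over the $J-1=\Omega(n^{1/3-\delta})$ values of $r$. ∎

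The algorithm stores $L=\lceil C\varepsilon^{-2}\ln n\rceil$ walks from every point, for a large constant $C$. It also stores a *reference labelling*, which is correct on most of the volume of each cluster and is rebuilt occasionally. Every point takes the most frequent reference label among the endpoints of its walks.

### 4.1 Analysis for Sampling

We need exact samples from $P_t(y,\cdot)$ that change as little as possible. We obtain them from exponential clocks, as used by Cohen (1997) for size estimation, together with the hashing scheme of Charikar et al. (2020). As in LMS, we also hash the points whose samples are being maintained.

**Lemma 4.2.** *In expected total time $n^{5/4+o(1)}$, one can maintain a* table *holding a pointer $\sigma_t(y)\in X_t$ and a clock $\tau_t(y)$ for every $y\in X_t$. Conditioned on an event of high probability, the following hold.*

- *For fixed $t$, the pointers are independent and $\sigma_t(y)$ has law $P_t(y,\cdot)$.*
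- *The clock $\tau_t(y)$ is exponential with mean $1/\deg_t(y)$.*
- *A pointer that changes at time $t$ changes to $x_t$, and the change is reported.*

*A fresh sample from $P_t(y,\cdot)$ can be drawn in expected time $n^{1/4+o(1)}$.*

### 4.2 Analysis for Rebuilding

We reserve $L$ independent tables for the procedure REBUILD. At time $s$ it performs the following steps, with $\zeta=\beta/1000$.

1. Let $\bar\tau(y)$ be the mean of the $L$ clocks of $y$. Build a graph $G$ on $X_s$ in which every pointer $y\to x$ adds $1/(L\bar\tau(x)+L\bar\tau(y))$ to each of the entries $(x,y)$ and $(y,x)$ of the weight matrix. A loop receives both contributions.
2. Draw $L$ *seeds*, each the endpoint of a fresh $\ell$-step walk in $F_s$ from a uniform point. For every seed $x$, compute the vector $P_G^\ell(x,\cdot)$.
3. Call one of these vectors *popular* if at least $\beta L/4$ of the $L$ vectors lie within $\ell_1$ distance $2\zeta$ of it. Choose a maximal family $\psi_1,\psi_2,\dots$ of popular vectors with pairwise distances greater than $1$.
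4. Return $f_s(y)=\arg\max_i\psi_i(y)$ for $y\in X_s$, or any labelling if the family is empty. Later points receive a dummy label.

Step 1 is degree-based sampling in the manner of Sun and Zanetti (2019). Comparing walk distributions of random seeds follows Czumaj et al. (2015). The procedure takes expected time $\widetilde O(s)+n^{1/4+o(1)}$.

The next lemma shows that $f_s$ remains useful at later times, even if $F_s$ itself is not clustered. Both lemmas of this section are proved in Appendix C.

**Lemma 4.3.** *Fix $s\le t$ such that $F_t$ is $(\beta,\gamma)$-clustered. Suppose that the $\ell$-step walk in $F_t$ from a uniform point meets $X_t\setminus X_s$ with probability at most $2\varepsilon$. Then, with high probability, there are distinct labels $a_1,\dots,a_k$ such that*
$$P_t^\ell\big(x,f_s^{-1}(a_i)\big)\ge0.7\qquad\text{for all }i\text{ and all }x\in C_i .$$

### 4.3 Analysis for Dynamic Updates

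We keep $L\ell$ further independent tables $\sigma^{r,j}$, for $r\le L$ and $j\le\ell$. The $r$th stored walk from $x$ is given by $y_0=x$ and $y_j=\sigma^{r,j}(y_{j-1})$. It has the law of a random walk in $F_t$, and different values of $r$ are independent. Every pointer keeps a list of the stored walks that use it.

We call REBUILD at time $1$, and write $s$ for the time of the latest call. When $x_t$ arrives, the algorithm performs three steps.

1. It updates all tables, creates the walks from $x_t$, and recomputes every walk that uses a changed pointer.
2. If more than $\varepsilon Lt$ stored walks meet $X_t\setminus X_s$, it calls REBUILD and sets $s=t$.
3. It gives every affected point the most frequent value of $f_s$ among its $L$ endpoints. A point is affected if one of its walks is new or has changed, or if REBUILD was just called.

*Proof of the first statement of Theorem 4.1.* For the analysis, define $f_s$ for every $s$, whether or not REBUILD is called at that time. These labellings are independent of the stored walks.

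For fixed $s\le t$, the fraction of stored walks that meet $X_t\setminus X_s$ is a mean of $L$ independent variables in $[0,1]$. By Hoeffding's inequality it is within $\varepsilon$ of its expectation, for all pairs $s\le t$, with high probability. So the condition on the walk in Lemma 4.3 always holds after step 2.

Now apply Lemma 4.3 and Hoeffding's inequality, with a union bound over all $x$ and all pairs $s\le t$ that satisfy the lemma's hypotheses. With high probability, more than half of the walks from every $x\in C_i$ end in $f_s^{-1}(a_i)$. This proves correctness.

The tables and all seeds cost $n^{5/4+o(1)}$ in total. A walk that changes at time $t$ visits $x_t$, because its first changed pointer leads there. By Theorem 3.1 with $m=n$, the expected number of creations and changes of walks is at most $Ln+9L\ell n^{4/3}$. Each costs $\widetilde O(1)$, including the update of the label and of the count in step 2.

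Finally, every walk counted in step 2 has been created or changed since time $s$. We charge the remaining $\widetilde O(t)$ cost of rebuilding and relabelling to these $\varepsilon Lt$ events. The expected total time is therefore $\widetilde O(n^{4/3})$. ∎

## 5 Conclusion

This paper determines the exponent of maintaining explicit spectral clusters of a Gaussian similarity graph under insertions. The exponent is $1/3$, and it comes from the changes of the clusters themselves, so faster density estimation cannot lower it. The lower bound does not apply to labels computed on demand or to errors weighted by volume. We leave open the exponent for a constant eigengap, and whether the algorithm can be extended to arbitrarily small clusters.

## A Additional Background Knowledge

We use two standard results.

**Lemma A.1** (Lyons and Peres, 2016, Chapter 2). *In an electrical network, a walk from $v$ stopped at $v'$ traverses a given edge in a given direction at most $c\cdot\mathcal R$ times in expectation. Here $c$ is the conductance of the edge, and $\mathcal R$ is the effective resistance between $v$ and $v'$.*

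**Lemma A.2** (matrix Bernstein inequality; Tropp, 2012). *Consider independent positive semidefinite matrices of order at most $n$ and operator norm at most $2/L$, whose expected sum has norm at most $2$. Their sum is within $\varepsilon\le1$ of its expectation in operator norm, except with probability $2n\,e^{-\Omega(\varepsilon^2L)}$.*

*Proof of Lemma 2.3.* Let $W=P^\ell$, and view signed measures as row vectors. The Cauchy–Schwarz inequality and the eigenvalue bound give, for every $\mu$,
$$\|\mu W-\mu W\Pi\|\le2n(1-\gamma/2)^\ell\|\mu\|\le n^{-3}\|\mu\|. \tag{5}$$
A direct calculation gives $\|\pi_iP-\pi_i\|=2\Phi(S_i)$. Since $P$ is a contraction in $\ell_1$, we get $\|\pi_iP^j-\pi_i\|\le2j\Phi(S_i)$, which proves the last claim.

By (5), $\nu_i=\pi_iW\Pi$ is within $\eta$ of $\pi_i$. The $\pi_i$ have disjoint supports, so the $\nu_i$ are linearly independent. They therefore form a basis of the row space of $\Pi$.

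Write $\Pi(x,\cdot)=\sum_i\alpha_i\nu_i$, and let $\omega=\sum_i\alpha_i\pi_i$. Then $\|\omega\|=\|\alpha\|$ and $\|\Pi(x,\cdot)-\omega\|\le\eta\|\alpha\|$. Comparing $W(x,\cdot)$ in turn with $\Pi(x,\cdot)W$, with $\omega W$ and with $\omega$ gives
$$\|W(x,\cdot)-\omega\|\le\eta(1+2\|\alpha\|).$$
As $\|W(x,\cdot)\|=1$ and $\eta\le1/5$, this forces $\|\alpha\|\le2$. So the right side is at most $5\eta$.

Finally, $h_i(x)=\Pi(x,S_i)$ and $\alpha_i=\omega(S_i)$. Hence $\sum_i|h_i(x)-\alpha_i|\le2\eta$, and the lemma follows. ∎

## B Omitted Detail from Section 3

We first bound the weights in the construction, and then prove Lemmas 3.2 and 3.3.

### B.1 Weights

Adjacent sites have kernel value exactly $\kappa$. Consider two sites $pe_u+ie_v$ and $pe_{u'}+i'e_{v'}$, with $0\le i,i'\le p$, at distance $j$ in the subdivided skeleton. If $u=u'$, or if $u=v'$ and $u'=v$, their coefficient vectors have $\ell_1$ distance at least $j$. Otherwise some coefficient differs by $p$.

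The difference of the coefficient vectors is integral and has at most four nonzero entries. Any four of the vectors $e_u$ have a Gram matrix with least eigenvalue at least $3/4$. So the kernel value of the two sites is at most $\kappa^{(3/4)\min\{j,p\}}$.

Now fix a point at a site $u$. Its total weight to the adjacent sites is at most $3R^6\kappa M(u)=o(M(u))$. We call its edges to $Y$ and to sites at distance at least $2$ *irregular*. Their total weight is at most
$$M(u)\sum_{j\ge2}(3R^6\kappa^{3/4})^j+n\kappa^{3p/4}+m/M_0=O(R^{-48})\,M(u), \tag{6}$$
where we used $m/M_0\le n^{-2\delta}M_0$ and $M_0\le M(u)$. In particular, its degree is always at most $2M(u)$.

A point of $Y$ has total weight exactly $1$ to the site $o$, and weight $o(1)$ to all other sites. Its weight to another point of $Y$ is at most $M_0^{-2(1-\delta)}\le1/m$. So its degree is at most $4$.

### B.2 Proof of Lemma 3.2

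The matrix $P$ annihilates every function that vanishes on $Y$ and sums to zero on each site. It therefore suffices to consider functions $f$ that are constant on sites. Suppose also that $f$ vanishes on both cores.

Let $N(u)\le M(u)$ be the current number of points at $u$, and let $u^+$ be the parent of $u$. The parent of a nonempty site is full and has at least the same mass. So the energy $\mathcal E=\sum_{\{x,y\}}K(x,y)(f(x)-f(y))^2$ satisfies
$$\mathcal E\ge\kappa\sum_uN(u)M(u)\big(f(u)-f(u^+)\big)^2+\sum_{x\in Y}\big(f(x)-f(o)\big)^2 .$$
Here and below, sums range over the nonempty non-core sites and the present points.

By (4), each generation of descendants of a full site $v$ contributes at most $M(v)^2$ to $\sum_uN(u)M(u)$. A site that is not full has no nonempty descendants. Thus $v$ and its descendants contribute at most $ZN(v)M(v)$. Applying the Cauchy–Schwarz inequality along the paths to the cores gives
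$$\sum_uN(u)M(u)f(u)^2\le Z^2\sum_vN(v)M(v)\big(f(v)-f(v^+)\big)^2\le Z^2\mathcal E/\kappa .$$
If any point of $Y$ is present, then $o$ is full and $\sum_{x\in Y}f(x)^2\le2\mathcal E+2M_0^2f(o)^2$. Together with the degree bounds, this gives
$$\sum_x\deg(x)f(x)^2\le(10Z^2/\kappa+8)\,\mathcal E\le\mathcal E/\gamma .$$

We imposed two linear conditions on $f$, so $\lambda_3\ge\gamma$. The same inequality shows that the walk killed at the cores has its eigenvalues in $[0,1-\gamma]$. It survives $\ell$ steps with probability at most $n(1-\gamma)^\ell\le1/n$.

It remains to bound the cut. There are at most $JZ$ sites outside $T_1$ and $T_2$, and their volume is at most $2JZM_q^2\le nM_q$. The volume of $Y$ is at most $n$. The weight between $T_1$ and $T_2$ is at most $n^2\kappa^{3p/4}\le1$. Hence $w(U_1,U_2)\le3nM_q\le n^2/(16J)$. ∎

### B.3 Proof of Lemma 3.3

At time $t_r$ every nonempty site is full. By Section B.1, the walk leaves $Y$ through the site $o$ with probability $1-o(1)$. By (6) and $\ell\le R^{45}$, it then uses an irregular edge within $\ell$ steps with probability $O(R^{-3})$.

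Until that happens, its changes of site follow the walk on the network in which adjacent nonempty sites $u,v$ have conductance $M(u)M(v)$. By Lemma 3.2, it suffices to show that this network walk, started at $o$, reaches the core of $T_i$ before the other core with probability $1-o(1)$.

Let $w$ be the $r$th word. For $0\le j\le q$, let $v_j$ be the start of the path indexed by the first $j$ letters of $w$. Let $v_{q+1},v_{q+2},\dots$ be the leaf of $w$ and its ancestors in $T_i$. Stage $j$ of the walk starts at $v_j$ and ends on reaching $v_{j+1}$. We bound the probability of meeting the other core in each stage.

*Stages $j\le q$.* The segment from $v_j$ to $v_{j+1}$ has no filled branch at an interior node, since such branches belong to later words. So stage $0$ cannot fail. For $j\ge1$, a failing walk must cross one of at most two wires of mass $M_{j-1}$ at $v_j$.

An interior edge of such a wire has conductance $M_{j-1}^2$. The segment has resistance at most $2pb/M_j^2+1/(M_{j-1}M_j)$. By Lemma A.1, the stage fails with probability at most
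$$4pb/R^2+2/R=O(p^{-3}).$$

*Stages $q+1+j$ with $j\ge0$.* The walk starts at height $j$ in $T_i$. To fail, it must descend to one of the $2^j$ leaves below, follow the attached wire, and then cross a wire of mass $M_{q-1}$. There are at most $2^{j+1}$ choices for this last wire. The resistance to the next node is at most $2p/(2^jM_q)^2$. By Lemma A.1, the stage fails with probability at most $4p/(2^jR^2)$.

Since $q\le p$, the failure probabilities sum to $O(p^{-2})$. ∎

## C Omitted Detail from Section 4

### C.1 Proof of Lemma 4.2

We first build an exact Poisson sampler.

**Lemma C.1.** *A subset $A$ of the input points can be maintained under insertions and deletions in time $n^{1/4+o(1)}$, with the following query. Given an input point $z$ and $\tau>0$, it returns each $y\in A$ an independent $\mathrm{Poisson}(\tau K(z,y))$ number of times. Its expected time is*
$$n^{1/4+o(1)}\Big(1+\tau\sum_{y\in A}\big(K(z,y)+1/n\big)\Big).$$
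*These guarantees hold conditioned on an event of high probability, even if the operations depend on earlier answers.*

*Proof.* Divide $(0,1]$ into $O(\log n)$ bands:

- a top band $(n^{-1/8},1]$;
- middle bands $(u/2,u]$, where $u=n^{-a}$ and $1/8\le a<1$;
- a bottom band $(0,u]$, where $u\le1/n$.

For a pair of points with kernel value $K$, let $K'=\max\{K,1/n\}$. For each band, with upper end $u$, we choose $T\le n^{1/4+o(1)}$ hash functions with two properties. With high probability, every pair of input points whose kernel value lies in the band collides at least once. In addition, every pair has a collision probability $\chi$ that satisfies
$$Tu\chi\le n^{1/4+o(1)}K'. \tag{7}$$

For the bottom band, one constant function suffices. For the other bands we use Lemma 2.1 with $T=n^{o(1)}/\xi$.

For the top band, take $r^2=(\ln n)/8$ and $\xi=n^{-1/8}$. Then $\chi\le n^{1/8+o(1)}K'$ for every pair, which gives (7).

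For a middle band, take $r^2=\ln(2/u)$ and $\xi=(u/2)^{1-a}$. Then $T\le n^{a(1-a)+o(1)}\le n^{1/4+o(1)}$. If $K'\ge u/2$, then (7) is immediate. Otherwise we apply Lemma 2.1 with $c^2=\ln(1/K')/r^2\le8$, and obtain
$$u\chi\le n^{o(1)}n^{-a}(K')^{1-a}=n^{o(1)}K'(nK')^{-a}\le n^{o(1)}K'.$$

We store every point of $A$ in all its buckets, together with its hash values. For each band and each hash function, a query takes the bucket $B$ of $z$ and makes $\mathrm{Poisson}(\tau u|B|)$ uniform draws from it. A draw $y$ is returned if it passes three tests, in this order:

1. $K(z,y)$ lies in the band;
2. a coin with success probability $K(z,y)/u$ succeeds;
3. $z$ and $y$ collide under no earlier function of the band.

For each $y$, exactly one function passes the first and third tests. Poisson thinning therefore gives the required law.

The expected number of draws is bounded using (7). We perform the third test by scanning backwards to the previous collision. For fixed $y$, the scan lengths of the colliding functions sum to at most $T$. So this test costs $O(\tau K(z,y)T)$ in expectation.

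Condition on the event that every pair collides in its band. This at most doubles each collision probability. The answers are then independent of the hash functions, so later operations may depend on them. ∎

*Proof of Lemma 4.2.* Give every ordered pair $(y,x)$ an independent Poisson process on $[0,\infty)$ of rate $K(y,x)$. Let $\tau_t(y)$ be the first arrival among the processes $(y,x)$ with $x\in X_t$, and let $\sigma_t(y)$ be the corresponding $x$. The three stated properties follow from this definition.

We reveal the processes only as needed. A query to Lemma C.1 gives the numbers of arrivals in an interval of length $\tau$, and we place these arrivals uniformly in the interval.

We keep one sampler for $X_t$. For a new point $z$, we reveal the processes $(z,\cdot)$ on $[0,1/n]$, $[1/n,2/n]$, $[2/n,4/n]$, and so on, until an arrival appears. In expectation, this uses $O(\log n)$ intervals of total length at most $2/\deg_t(z)+1/n$. The expected time is therefore $n^{1/4+o(1)}$. The same procedure, with new processes, produces fresh samples.

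We group the older points by rounding their clocks up to a value $2^j/n$ with $j\ge0$, and keep a sampler for each group. With high probability all clocks are at most $n$, so there are $O(\log n)$ groups. When $x_t$ arrives, we query each group with its rounded value. This reveals every arrival of a process $(y,x_t)$ before $\tau_{t-1}(y)$. Later arrivals never matter, because clocks only decrease. We then update the pointers, clocks and groups.

Since $\mathbb E\,\tau_{t-1}(y)=1/\deg_{t-1}(y)$, this takes expected time
$$n^{1/4+o(1)}\Big(1+\sum_{y\in X_{t-1}}\frac{K(y,x_t)}{\deg_{t-1}(y)}\Big).$$
Each summand lies in $[0,1]$, so it is at most $\log_2(\deg_t(y)/\deg_{t-1}(y))$. For fixed $y$ these terms sum to at most $\log_2n$, which gives the total bound. ∎

### C.2 Proof of Lemma 4.3

Let $N=X_t\setminus X_s$. The sets $S_i$ and the distributions $\pi_i$ refer to $F_t$.

**A comparison graph.** Suppose first that step 1 of REBUILD uses $1/\deg_s(y)$ in place of $\bar\tau(y)$. Then $\mathbb E K_G=K_s$, where all matrices are indexed by $X_s$.

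Each of the two matrices $D_s^{-1/2}(D_G\pm K_G)D_s^{-1/2}$ is a sum of independent positive semidefinite terms, one per pointer, of norm at most $2/L$. By Lemma A.2, with high probability,
$$-O(\varepsilon)D_s\preceq(D_G\pm K_G)-(D_s\pm K_s)\preceq O(\varepsilon)D_s. \tag{8}$$
Also with high probability, $\bar\tau(y)=(1\pm\varepsilon)/\deg_s(y)$ for all $y$. The actual weights thus multiply each term by $1\pm O(\varepsilon)$, which preserves (8).

For the analysis, form $H$ from $G$ by adding $N$ and all edges of $F_t$ incident to $N$. Then (8) also holds with $H$ and $F_t$ in place of $G$ and $F_s$. Consequently their degrees agree up to a factor $1\pm O(\varepsilon)$. Their conductances agree up to $O(\varepsilon)$, and by the Courant–Fischer theorem so do the eigenvalues of their walk matrices.

Lemma 2.3 therefore applies to both $F_t$ and $H$, with $\eta=O(\ell\varepsilon)$. The corresponding distributions $\pi_i'$ of $H$ satisfy $\|\pi_i'-\pi_i\|=O(\varepsilon)$.

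**Most seeds are good.** Let $\nu_s$ and $\nu_t$ be the laws of the endpoint of an $\ell$-step walk from a uniform point in $F_s$ and $F_t$. By $(\star)$, $\|\nu_s-\nu_t\|\le4\varepsilon$. Put $\omega=\sum_i\nu_t(S_i)\pi_i'$. Lemma 2.3 for $F_t$ gives
$$\omega(S_i)\ge\beta/2,\qquad\|\nu_s-\omega\|=O(\ell\varepsilon).$$
In particular, $\omega(N)=O(\ell\varepsilon)$. We also have $\|\omega P_H^j-\omega\|=O(\ell\varepsilon)$ for $j\le\ell$. So the $\ell$-step walk in $H$ started from $\omega$ meets $N$ with probability $O(\ell^2\varepsilon)$.

Next, Lemma 2.3 for $H$ gives
$$\mathbb E_{x\sim\pi_i'}\|P_H^\ell(x,\cdot)-\pi_i'\|\le14\eta+2\,\mathbb E_{x\sim\pi_i'}\big[1-P_H^\ell(x,S_i)\big]=O(\ell\varepsilon).$$

Call $x\in S_i\cap X_s$ *good* if $\|P_G^\ell(x,\cdot)-\pi_i\|\le\zeta$. We apply $(\star)$ to $G$ and $H$, followed by Markov's inequality. A point drawn from $\omega$ then fails to be good with probability $O(\ell^2\varepsilon/\zeta)=O(c_0\beta)$.

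The seeds have law $\nu_s$. For small $c_0$, a seed therefore fails to be good with probability at most $\beta/10$. For each $i$, it is a good point of $S_i$ with probability at least $\beta/3$. With high probability, fewer than $\beta L/4$ seeds are not good, and every $S_i$ contains more than $\beta L/4$ good seeds.

**The labelling.** On this event, the vector of every good seed is popular. Conversely, every popular vector is within $2\zeta$ of the vector of a good seed, and hence within $3\zeta$ of some $\pi_i$. Different $\pi_i$ are at distance $2$. So step 3 selects exactly $k$ vectors, which we index so that $\|\psi_i-\pi_i\|\le3\zeta$.

Let $E_i=\{y\in S_i:f_s(y)\ne i\}$. On $E_i$ we have $\psi_i\le\sum_{j\ne i}\psi_j$, where all these vectors vanish on $N$. Therefore
$$\pi_i(E_i)\le3\zeta+\sum_{j\ne i}\psi_j(S_i)\le3k\zeta\le0.003 .$$
For $x\in C_i$, Lemma 2.3 now gives
$$P_t^\ell(x,S_i\setminus E_i)\ge\tfrac34\cdot0.997-o(1)\ge0.7 .$$
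This proves the lemma. ∎
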